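\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tk}{\widetilde{k}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
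\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Rot}{Rot}

\begin{document}
\title{Damping in abstract homogeneous chains:\\ admissible patterns and a cube-root law\\ for the gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines which linear damping terms are compatible with global stability of abstract homogeneous chains, the error systems of several high-order sliding-mode protocols for multi-agent systems. Global finite-time stability is known when the damping of each level is proportional to its homogeneity weight. We prove that a nonnegative damping vector allows globally stabilizing gains for every chain if and only if the gaps between its undamped levels are nondecreasing and the last level is not the only undamped one. At each order, a single chain fails for all other damping vectors and all gains. For chains with a symmetric coupling matrix, a gain separation of order \(\kappa^{1/3}\) suffices when the dampings differ by a factor of at most \(\kappa\). For a fixed terminal gain, this exponent is optimal at every order \(m\geq2\). As a consequence, the REDCHO consensus protocol can be tuned for global convergence with any positive dampings, whereas for \(m\geq2\) no single tuning works for all of them on any connected graph with at least two agents.
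\end{abstract}

\begin{IEEEkeywords}
High-order sliding modes, multi-agent systems, finite-time stability, homogeneity, dynamic average consensus, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{H}{omogeneity} is the reason why high-order sliding-mode (HOSM) differentiators converge globally. Their error dynamics look the same at every amplitude, so a contraction at one scale is a contraction at all scales \cite{levant2003}. The same property underlies their Lyapunov analysis \cite{cruz2019} and recent computer-assisted stability certificates \cite{zapf2026}. It is inherited by distributed versions such as the Exact Dynamic Consensus of High Order (EDCHO) protocol \cite{edcho} and the leader--follower differentiator of \cite{elf}.

Some tasks require linear terms that break this symmetry. The robust protocol REDCHO \cite{redcho} removes the initialization constraint of EDCHO by adding a leakage with an arbitrary rate \(\gamma_\mu>0\) to each state. Theorem~10 of \cite{redcho} guarantees local convergence and ultimate boundedness, and the simulations reported there converge from large initial conditions as well. Aldana-L\'opez \cite{ahc} recently placed these protocols in a common class, the \emph{abstract homogeneous chains} (AHCs), and proved global finite-time stability for the whole class. That theorem includes damping, provided that the rates \(\gamma_\mu\) are proportional to the homogeneity weights. In this case a dilation and a change of time remove the damping. For other choices, including the equal rates simulated in \cite{redcho}, the argument does not apply.

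General perturbation results do not settle the matter. The triangular perturbations tolerated by sliding-mode observers in \cite{bernard2017} obey H\"older bounds that a linear term satisfies only on bounded sets. Homogeneity in the bi-limit \cite{andrieu2008} gives global results by adding stronger injections, which changes the protocol. With the injections unchanged, the damping dominates at large amplitude. There is also reason to expect obstructions, since relay and saturated linear feedbacks cannot globally stabilize chains of three or more integrators \cite{fuller1969}.

This work finds how far the damping in \cite{ahc} can be generalized, and at what cost. The contributions are the following.

\begin{enumerate}
\item We characterize the nonnegative damping vectors for which every AHC has globally stabilizing gains. The criterion depends only on the positions of the undamped levels. For each order, we construct one AHC that fails for every other damping vector and every choice of gains.

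\item For AHCs with a symmetric coupling matrix, which include all applications in \cite{ahc}, we show that a gain separation of order \(\kappa^{1/3}\) handles all dampings with ratios up to \(\kappa\). For a fixed terminal gain and every order \(m\geq2\), we prove that the exponent cannot be lowered.

\item We obtain global convergence of REDCHO for arbitrary positive dampings, with gains that depend on their ratios, and show that this dependence is unavoidable for \(m\geq2\). We also show that the formation controller of \cite{ahc} can lose global convergence, for \(m\geq2\), under an arbitrarily slow rotation of a local frame.
\end{enumerate}

The sufficiency proof combines the Fenchel--Young gaps used in \cite{ahc} with time-scale separation in the manner of singular perturbation theory \cite{kokotovic1986}. The counterexample combines harmonic balance with degree theory, as is classical for describing functions \cite{mees1975}. Here the balance is exact because of a rotational symmetry.

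\section{Preliminaries}

\subsection{Notation}
Throughout, \(\X\) is a finite-dimensional Euclidean space. For \(\bx=\operatorname{col}(\bx_0,\ldots,\bx_m)\in\X^{m+1}\), we call \(\mu\) the \emph{level} of \(\bx_\mu\) and write \(|\bx|:=\max_\mu\|\bx_\mu\|\). The map \(\lceil x\rfloor^r:=|x|^r\operatorname{sign}(x)\) acts componentwise, with \(\lceil0\rfloor^0=[-1,1]\). We identify \(\R^2\) with \(\C\). The homogeneity weights are
\[
r_\mu:=\frac{m+1-\mu}{m+1},\qquad\mu=0,\ldots,m+1.
\]
Solutions of differential inclusions are locally absolutely continuous. The origin is \emph{globally asymptotically stable} (GAS) if it is Lyapunov stable and attracts every solution. It is \emph{globally finite-time stable} if, in addition, every solution reaches it in finite time.

\subsection{Standard tools}
\label{subsec:tools}
We use the following facts.

\emph{Monotone maps.} A continuous, strictly monotone map \(\bG:\X\to\X\) with \(\by^\top\bG(\by)/\|\by\|\to\infty\) as \(\|\by\|\to\infty\) is a homeomorphism \cite{deimling1985}. If also \(\bG=\nabla W\), the convex conjugate \(W^*\) is continuously differentiable and \(\nabla W^*=\bG^{-1}\) \cite[Theorem~26.5]{rockafellar1970}.

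\emph{Limits of solutions.} If an inclusion has an upper semicontinuous right-hand side with nonempty compact convex values, then a locally uniform limit of solutions of vanishing perturbations of it is a solution \cite[\S7]{filippov1988}.

\emph{Degree.} The Brouwer degree on a bounded open set is invariant under homotopies without zeros on the boundary. If every zero has a positive Jacobian determinant, the degree equals the number of zeros \cite{deimling1985}.

\emph{Hurwitz polynomials.} A polynomial is Hurwitz if all its roots have negative real part. If \(\sum_ip_is^i\) is Hurwitz with positive coefficients, its Hurwitz matrix is totally nonnegative \cite{asner1970,kemperman1982}. In particular,
\begin{equation}
\label{eq:hurwitz}
p_{i+1}p_{i+2}\geq p_ip_{i+3}.
\end{equation}

\section{Damped homogeneous chains}
\label{sec:chains}

Let \(m\geq1\), let \(k_0,\ldots,k_m>0\) be gains, and let \(\bg=(\gamma_0,\ldots,\gamma_m)\in\R_{\geq0}^{m+1}\) be a \emph{damping vector}. We study
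\begin{equation}
\label{eq:system}
\begin{aligned}
\dot\bq_\mu&=-k_\mu\bQ\nabla U_\mu(\bq_0)+\bq_{\mu+1}-\gamma_\mu\bq_\mu,\quad\mu<m,\\
\dot\bq_m&\in-\bQ\left(k_m\mathcal S(\bq_0)-\mathcal D\right)-\gamma_m\bq_m
\end{aligned}
\end{equation}
on \(\X^{m+1}\). The scale \(L\) of \cite{ahc} is removed by dividing the state by \(L\). The hypotheses on the data are those of \cite[Definition~3]{ahc}.

\begin{definition}[AHC]
\label{def:ahc}
The data \((\bQ,U_0,\ldots,U_{m-1},\mathcal S,\mathcal D)\) form an AHC if:
\begin{enumerate}
\item \(\bQ:\X\to\X\) is linear and \(\by^\top\bQ\by>0\) for \(\by\neq\mathbf0\).
\item Each \(U_\mu\) is a positive definite convex \(C^1\) function, homogeneous of degree \(1+r_{\mu+1}\), with a \(C^2\) conjugate.
\item \(\mathcal S\) is upper semicontinuous and homogeneous of degree zero, its values are nonempty, compact, and convex, and \(\by^\top\mathbf s\geq c_{\mathcal S}\|\by\|\) for all \(\mathbf s\in\mathcal S(\by)\), where \(c_{\mathcal S}>0\).
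\item \(\mathcal D\) is a nonempty compact convex subset of the closed unit ball.
\end{enumerate}
\end{definition}

Each \(U_\mu\) is then strictly convex \cite[Proposition~2]{ahc}. Our main example is the \emph{consensus chain} of a connected undirected graph with \(N\geq2\) nodes and incidence matrix \(\mathbf D\). It has \(\X=\mathbf1^\perp\subset\R^N\), \(\bQ=\mathbf I\), and
\[
\begin{gathered}
\nabla U_\mu(\by)=\mathbf D\lceil\mathbf D^\top\by\rfloor^{r_{\mu+1}},\qquad
\mathcal S(\by)=\mathbf D\lceil\mathbf D^\top\by\rfloor^0,\\
\mathcal D=\{\bd\in\X:|d_i|\leq1/\sqrt N\text{ for all }i\}.
\end{gathered}
\]
It is an AHC by \cite[Appendix~B]{ahc}.

Set \(k_{-1}:=1\) and \(\tk_\mu:=k_\mu/k_{\mu-1}\). The \emph{gain separation} \(R\) is defined by
\[
R_\mu:=\frac{\tk_\mu}{\tk_{\mu+1}}=\frac{k_\mu^2}{k_{\mu-1}k_{\mu+1}},\qquad
R:=\min_{0\leq\mu<m}R_\mu.
\]
Any values of \(k_m\) and \(R\) are realized, with all \(R_\mu\) equal, by
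\begin{equation}
\label{eq:geometric}
k_\mu=k_m^{(\mu+1)/(m+1)}R^{(\mu+1)(m-\mu)/2}.
\end{equation}

\begin{definition}[Admissible damping]
Let \(n_1<\cdots<n_p\) be the levels \(\mu\) with \(\gamma_\mu=0\), let \(n_0:=-1\), and define the \emph{gaps} \(g_j:=n_j-n_{j-1}\). The vector \(\bg\) is \emph{admissible} if
\[
g_1\leq g_2\leq\cdots\leq g_p
\quad\text{and}\quad
\{n_1,\ldots,n_p\}\neq\{m\}.
\]
\end{definition}

The main result states that this condition is exact.

\begin{theorem}
\label{thm:main}
Let \(m\geq1\).
\begin{enumerate}
\item\label{item:suff} For every AHC, every \(\underline k>1/c_{\mathcal S}\), and every admissible \(\bg\), there is \(R_*\) such that the origin of \eqref{eq:system} is globally finite-time stable whenever \(k_m\geq\underline k\) and \(R\geq R_*\).
\item\label{item:nec} There is an AHC on \(\R^{2m+4}\) such that, for every inadmissible \(\bg\) and all gains \(k_0,\ldots,k_m>0\), the origin of \eqref{eq:system} is not GAS.
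\end{enumerate}
\end{theorem}

The zero vector and all positive vectors are admissible, so item~\ref{item:suff} contains the case \(\gamma_\mu=\gamma r_\mu\) of \cite[Theorem~1]{ahc}. Adding damping can destroy admissibility. Writing \(+\) for a positive entry, \((0,0,0)\) and \((0,+,0)\) are admissible, whereas \((+,0,0)\) is not. Nondecreasing gap sequences are integer partitions, so the number of admissible zero patterns is the sum of the partition numbers of \(1,\ldots,m+1\). This gives \(6\) of \(8\) patterns for \(m=2\), and \(138\) of \(1024\) for \(m=9\).

A positive vector can be arbitrarily close to an inadmissible one. The second result measures the cost in terms of the gains. For \(\kappa\geq1\), let
\[
\mathcal K_\kappa:=\{\bg\in\R_{>0}^{m+1}:\gamma_\mu\leq\kappa\gamma_\nu\text{ for all }\mu<\nu\}.
\]

\begin{theorem}
\label{thm:gain}
\begin{enumerate}
\item\label{item:upper} For every AHC with symmetric \(\bQ\) and every \(\underline k>1/c_{\mathcal S}\), there is \(C>0\) with the following property. If \(\kappa\geq1\), \(k_m\geq\underline k\), and
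\begin{equation}
\label{eq:cube}
R\geq C\kappa^{1/3},
\end{equation}
then the origin of \eqref{eq:system} is globally finite-time stable for every \(\bg\in\mathcal K_\kappa\).
\item\label{item:lower} For every consensus chain with \(m\geq2\) and every \(k_m>0\), there is \(c>0\) with the following property. If gains with this \(k_m\) make all solutions converge to the origin for every \(\bg\in\mathcal K_\kappa\), then
\begin{equation}
\label{eq:lower1}
\max_\mu k_\mu\geq c\kappa^{1/(m+1)}.
\end{equation}
If, moreover, the graph is complete and \(R\geq1/c\), then
\begin{equation}
\label{eq:lower2}
R_{m-2}R_{m-1}^2\geq c\kappa.
\end{equation}
\end{enumerate}
\end{theorem}

Applied to the gains \eqref{eq:geometric}, inequality \eqref{eq:lower2} shows that the exponent in \eqref{eq:cube} is optimal for every \(m\geq2\). For \(m=2\) and fixed \(k_2>1/c_{\mathcal S}\), \eqref{eq:geometric}--\eqref{eq:lower1} show that the largest gain must, and need only, grow like \(\kappa^{1/3}\), on every connected graph. The theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:gain}.

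\section{Applications}

We apply the results to two protocols treated in \cite{ahc}. The corollaries are proved in Appendix~\ref{sec:corollaries}.

\subsection{Leaderless distributed differentiation}

Let \(N\geq2\) agents on a connected undirected graph measure the entries of \(\mathbf z(t)\in\R^N\). With positive dampings, REDCHO \cite{redcho} reads
\begin{equation}
\label{eq:redcho}
\dot{\boldsymbol\eta}_\mu\in k_\mu L^{1-r_{\mu+1}}\mathbf D\lceil\mathbf D^\top(\mathbf z-\boldsymbol\eta_0)\rfloor^{r_{\mu+1}}+\boldsymbol\eta_{\mu+1}-\gamma_\mu\boldsymbol\eta_\mu
\end{equation}
for \(\mu=0,\ldots,m\), where \(\boldsymbol\eta_{m+1}:=\mathbf0\). The entries of \(\mathbf z-\boldsymbol\eta_0\) estimate the average signal, and linear output maps give estimates of its first \(m\) derivatives.

Let \(\mathbf z_0:=\mathbf z\) and \(\mathbf z_{\mu+1}:=\dot{\mathbf z}_\mu+\gamma_\mu\mathbf z_\mu\), and let \(\mathbf P\) be the orthogonal projector onto \(\mathbf1^\perp\). Following \cite[Assumption~2]{ahc}, a signal is \emph{allowed} if every entry of \(\mathbf P\mathbf z_{m+1}\) is bounded in modulus by \(L/\sqrt N\). For such signals, the errors
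\begin{equation}
\label{eq:redcho:error}
\bq_\mu:=\mathbf P(\mathbf z_\mu-\boldsymbol\eta_\mu)/L
\end{equation}
solve the consensus chain with disturbance \(\mathbf P\mathbf z_{m+1}/L\). All estimation errors tend to zero if and only if \(\bq\to\mathbf0\) \cite[Lemmas~6 and~7]{redcho}.

\begin{corollary}
\label{cor:redcho}
For every \(m\geq1\) and \(\kappa\geq1\), there are gains for which the estimation errors of \eqref{eq:redcho} tend to zero for all \(\bg\in\mathcal K_\kappa\), all allowed signals, and all initial conditions. For \(m\geq2\) and any gains, there are arbitrarily small positive dampings, an allowed signal, and an initial condition for which they do not.
\end{corollary}

\begin{remark}
In \cite[Theorem~10]{redcho}, the gains are taken from EDCHO and the positive dampings are arbitrary. Corollary~\ref{cor:redcho} shows that, for \(m\geq2\), its local conclusion cannot be made global under the same hypotheses. On the other hand, one tuning covers all equal dampings, since they belong to \(\mathcal K_1\).
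\end{remark}

\subsection{Multi-leader affine formation tracking}

Remark~3 of \cite{ahc} turns an affine formation observer into a controller for agents \(\dot{\mathbf p}=\mathbf u\), which each agent can run in its own fixed frame. Consider one follower in the plane and three leaders at rest, with \(L=1\) and the follower block of the stress matrix normalized to the identity. Let \(\bq_0\in\C\) be the measured offset from the reference position \(\mathbf p_{\mathrm{ref}}\). The controller is
\begin{equation}
\label{eq:controller}
\begin{aligned}
\mathbf u&=-k_0\|\bq_0\|^{r_1-1}\bq_0+\hat{\mathbf p}_1,\\
\dot{\hat{\mathbf p}}_\mu&=-k_\mu\|\bq_0\|^{r_{\mu+1}-1}\bq_0+\hat{\mathbf p}_{\mu+1},\quad1\leq\mu\leq m,
\end{aligned}
\end{equation}
with \(\hat{\mathbf p}_{m+1}:=\mathbf0\). Its \emph{nominal error system} is \eqref{eq:system} with these injections, \(\bQ=\mathbf I\), \(\bg=\mathbf0\), and \(\mathcal D\) the unit disc.

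\begin{corollary}
\label{cor:formation}
Take any gains for which the nominal error system is GAS. Suppose that either
\begin{enumerate}
\item \(m\geq2\) and the frame of the follower rotates at a constant rate \(\varpi\neq0\), or
\item \(m\geq3\) and the follower obeys \(\dot{\mathbf p}=-\gamma\mathbf p+\mathbf u\) with \(\gamma>0\).
\end{enumerate}
Then, the closed loop has a solution along which \(\|\mathbf p-\mathbf p_{\mathrm{ref}}\|\) is a positive constant.
\end{corollary}

\section{Proof of the main result}
\label{sec:proof}

The proof has five parts. We first normalize \eqref{eq:system} at an arbitrary amplitude, which assigns a rate to each level. We then show that a separation of these rates at all amplitudes implies stability, and that admissible dampings can be separated. The last two parts construct exact rotating solutions and use them to build the counterexample.

\subsection{Normalization}

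For an amplitude \(a>0\), define
\begin{equation}
\label{eq:c}
\begin{gathered}
c_0:=a^{m+1},\qquad c_{\mu+1}:=k_\mu a^{m-\mu}+\gamma_\mu c_\mu,\\
\lambda_\mu:=\frac{c_{\mu+1}}{c_\mu},\qquad
\alpha_\mu:=\frac{k_\mu a^{m-\mu}}{c_{\mu+1}}\in(0,1]
\end{gathered}
\end{equation}
for \(\mu=0,\ldots,m\). Let \(\bx_\mu:=\bQ^{-1}\bq_\mu/c_\mu\), \(\bx_{m+1}:=\mathbf0\), and \(\by:=\bQ\bx_0\). Since \(\nabla U_\mu\) is homogeneous of degree \(r_{\mu+1}\), \eqref{eq:system} becomes
\begin{equation}
\label{eq:normalized}
\dot\bx_\mu=\lambda_\mu\big(\bx_{\mu+1}-\alpha_\mu\mathbf f_\mu-(1-\alpha_\mu)\bx_\mu\big),
\end{equation}
where \(\mathbf f_\mu=\nabla U_\mu(\by)\) for \(\mu<m\) and \(\mathbf f_m\in\mathcal S(\by)-\mathcal D/k_m\). Thus \(\lambda_\mu\) is the rate of level \(\mu\), and \(\alpha_\mu\) is the share of that rate due to the injection. The map \(\mathcal S\) is bounded, so for \(k_m\geq\underline k\),
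\begin{equation}
\label{eq:fm}
\|\mathbf f_m\|\leq C_f,\qquad\by^\top\mathbf f_m\geq c_f\|\by\|,
\end{equation}
with \(c_f:=c_{\mathcal S}-1/\underline k>0\) and \(C_f\) depending only on \(\mathcal S\) and \(\underline k\).

Put \(\delta_\mu:=a\gamma_\mu\) and \(\rho_\mu:=a\alpha_\mu\lambda_\mu\). Iterating \eqref{eq:c} gives
\begin{equation}
\label{eq:rho}
a\lambda_\mu=\rho_\mu+\delta_\mu,\qquad
\frac{\tk_\mu}{\rho_\mu}=\sum_{l=0}^{\mu}\prod_{i=1}^{l}\frac{\delta_{\mu-i}}{\tk_{\mu-i}}.
\end{equation}
In particular, \(\rho_\mu\leq\tk_\mu\). Damping at one level therefore slows down the next one. As \(a\to\infty\), the undamped level \(n_j\) has a rate of order \(a^{-g_j}\), which explains the role of the gaps.

\subsection{Separation implies stability}

\begin{definition}
\label{def:sep}
The levels \(0,\ldots,M\) are \emph{\(\eps\)-separated} if every \(\nu\in\{1,\ldots,M\}\) with \(\alpha_\nu>\eps\) satisfies both of the following.
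\begin{enumerate}
\item[(S1)] \(\lambda_\nu\leq\eps\lambda_\mu\) for all \(\mu<\nu\).
\item[(S2)] \(\bQ\) is symmetric, or \(\alpha_\mu\geq1-\eps\) for some \(\mu<\nu\), or both \(\nu<m\) and \(\alpha_\nu=1\).
\end{enumerate}
\end{definition}

Proposition~\ref{prop:tracking} in Appendix~\ref{sec:auxiliary} shows that separated levels stay close to their equilibria. It has the following consequence.

\begin{lemma}
\label{lem:contraction}
Given an AHC and \(\underline k>1/c_{\mathcal S}\), there is \(\eps\in(0,1)\) with the following property. Let \(\alpha_\mu\in(0,1]\) and \(\lambda_\mu>0\) be such that the levels \(0,\ldots,m\) are \(\eps\)-separated. Let \(\bx,\by,\mathbf f_m\) be functions on \((-\infty,0]\) that satisfy \(|\bx|\leq1\), \(\|\by-\bQ\bx_0\|\leq\eps\), and \eqref{eq:fm}, and let the \(\mu\)-th equation in \eqref{eq:normalized} hold with an error of norm at most \(\eps\lambda_\mu\) for each \(\mu\). Then, \(|\bx(0)|<1/2\).
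\end{lemma}

\begin{proof}
Otherwise, there is a sequence of counterexamples with \(\eps\to0\) and \(\alpha_\mu\to\bar\alpha_\mu\). Write \(o(1)\) for terms that tend to zero along it, uniformly in time, and let \(\bG_\mu\) be the homeomorphisms in \eqref{eq:G}.

If \(\bar\alpha_m=0\), then \(\dot\bx_m=-\lambda_m(\bx_m+o(1))\), and boundedness on \((-\infty,0]\) gives \(\bx_m=o(1)\). Apply Proposition~\ref{prop:tracking} with \(M=m\) and with \(\bx_m\) replaced by zero. It gives \(\bG_m(\by)=o(1)\), hence \(\by=o(1)\) and \(\bx=o(1)\), a contradiction.

If \(\bar\alpha_m>0\), then (S1) gives \(\dot\bx_m=\lambda_\mu o(1)\) for \(\mu<m\). Proposition~\ref{prop:tracking} yields \(\bx_\mu=\bG_\mu(\by)+o(1)\) for all \(\mu\). By (S2), \(\bQ\) is symmetric or \(\bar\alpha_\mu=1\) for some \(\mu<m\). In both cases \(\bG_m=\nabla W\) with \(W(\mathbf0)=0\), and \(W^*\) is positive definite. Using \eqref{eq:fm} and \(\bx_m^\top\bG_m^{-1}(\bx_m)\geq0\),
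\[
\frac{\mathrm d}{\mathrm dt}W^*(\bx_m)\leq-\lambda_m\big(\bar\alpha_mc_f\|\bG_m^{-1}(\bx_m)\|+o(1)\big).
\]
Fix \(b>0\). Far enough along the sequence, this derivative is below a negative constant whenever \(W^*(\bx_m)\geq b\). Since \(W^*(\bx_m)\) is bounded on \((-\infty,0]\), it never exceeds \(b\). Thus \(\bx_m=o(1)\), and again \(\bx=o(1)\).
\end{proof}

\begin{lemma}
\label{lem:stability}
Let \(k_m\geq\underline k\) and let \(\eps\) be as in Lemma~\ref{lem:contraction}. If the levels \(0,\ldots,m\) are \(\eps\)-separated for every \(a>0\), then the origin of \eqref{eq:system} is globally finite-time stable.
\end{lemma}

\begin{proof}
For \(\mu\leq m\), \(c_\mu(a)\) is a nonzero polynomial of degree at most \(m+1\), with nonnegative coefficients and no constant term. Hence,
\begin{equation}
\label{eq:cscale}
\theta^{m+1}c_\mu(a)\leq c_\mu(\theta a)\leq\theta c_\mu(a),\qquad\theta\in[0,1].
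\end{equation}
Let \(\varrho(\bq)\) be the least \(a\geq0\) with \(\|\bQ^{-1}\bq_\mu\|\leq c_\mu(a)\) for all \(\mu\). This function is continuous, positive definite, and radially unbounded.

Set \(\theta:=\eps/(2+\|\bQ\|)\). Suppose that \(\varrho(\bq(0))\leq\theta a\) and that \(\varrho(\bq(t))\) first equals \(a>0\) at time \(t_1\). At amplitude \(a\), we have \(|\bx(0)|\leq\theta\), \(|\bx|\leq1\) on \([0,t_1]\), and \(|\bx(t_1)|=1\). For \(t<0\), set \(\bx(t):=\bx(0)\), \(\by(t):=\mathbf0\), and \(\mathbf f_m(t):=\mathbf0\). After a time shift, the extended functions contradict Lemma~\ref{lem:contraction}. Therefore, \(\varrho(\bq(t))\leq\varrho(\bq(0))/\theta\). This proves Lyapunov stability and boundedness of all solutions.

Fix \(a_*>0\). We claim that there is \(\tau_*\) such that, for all \(a\leq a_*\), a solution of \eqref{eq:normalized} with \(|\bx|\leq1\) on an interval of length \(\tau_*a\) has \(|\bx|<1/2\) at its right endpoint. In the time \(t/a\), the parameters of \eqref{eq:normalized} are \(\alpha_\mu\) and \(a\lambda_\mu\). By \eqref{eq:rho}, they extend continuously to \(a=0\) with values \(1\) and \(\tk_\mu\). Separation is a closed condition, so it holds on \([0,a_*]\). If the claim failed, a subsequence of counterexamples on longer and longer intervals would converge to a solution on \((-\infty,0]\) with \(|\bx|\leq1\) and \(|\bx(0)|\geq1/2\). This contradicts Lemma~\ref{lem:contraction}.

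By the claim and \eqref{eq:cscale}, \(\varrho\leq a\leq a_*\) on \([t,\infty)\) implies \(\varrho\leq2^{-1/(m+1)}a\) on \([t+\tau_*a,\infty)\). The successive waiting times form a convergent geometric series, so the origin is reached in finite time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, item~\ref{item:suff}}

\begin{proof}
Let \(\underline\gamma\) and \(\kappa\underline\gamma\) be the smallest and largest positive entries of \(\bg\), with \(\underline\gamma=0\) and \(\kappa=1\) if \(\bg=\mathbf0\). Take \(\eps\) from Lemma~\ref{lem:contraction} and \(R_*:=2\kappa/\eps^2\). Fix \(a>0\) and \(\mu<\nu\) with \(\alpha_\nu>\eps\). Then \(a\lambda_\nu=\rho_\nu/\alpha_\nu<\tk_\nu/\eps\). By Lemma~\ref{lem:stability}, it suffices to check (S1) and (S2).

Suppose first that \(a\underline\gamma\leq\tk_\nu/\eps\). For every \(i<\nu\),
\[
\delta_i/\tk_i\leq\kappa/(\eps R)\leq\eps/2.
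\]
Thus \eqref{eq:rho} gives \(\rho_\mu\geq\tk_\mu/2\geq R\tk_\nu/2\), and \(\lambda_\nu/\lambda_\mu\leq2/(\eps R)\leq\eps\). Also \(\alpha_0=\tk_0/(\tk_0+\delta_0)\geq1-\eps\), which gives (S2).

Suppose now that \(a\underline\gamma>\tk_\nu/\eps\). Then \(\gamma_\nu\leq\lambda_\nu<\underline\gamma\), so \(\gamma_\nu=0\) and \(\alpha_\nu=1\). If \(\nu=m\), admissibility provides an earlier undamped level. Hence (S2) holds. Moreover, \(a\lambda_\nu=\rho_\nu\leq\tk_\nu<\eps a\underline\gamma\), which gives (S1) when \(\gamma_\mu>0\).

It remains to treat \(\mu=n_j\) and \(\nu=n_{j'}\) with \(j<j'\). The nonzero terms of the sums in \eqref{eq:rho} for \(\mu\) and \(\nu\) are those with \(l<g_j\) and \(l<g_{j'}\), respectively. For \(1\leq i<g_j\leq g_{j'}\),
\[
\frac{\delta_{\mu-i}}{\tk_{\mu-i}}\leq\frac{\kappa}{R}\,\frac{\delta_{\nu-i}}{\tk_{\nu-i}}\leq\frac{\delta_{\nu-i}}{\tk_{\nu-i}}.
\]
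Comparing term by term gives \(\tk_\mu/\rho_\mu\leq\tk_\nu/\rho_\nu\). Therefore, \(\lambda_\nu/\lambda_\mu=\rho_\nu/\rho_\mu\leq1/R\leq\eps\).
\end{proof}

\subsection{Rotating solutions}

Write \(\bF_{-1}:=\bQ^{-1}\), \(\bF_\mu:=\nabla U_\mu\) for \(0\leq\mu<m\), and \(\bF_m:=\mathcal S\). We use two kinds of blocks. In both, \(\mathcal D\) is the unit ball, \(\mathcal S\) is single-valued away from the origin, and \(\mathcal S(\mathbf0)\) is the smallest closed ball centered at the origin that contains its other values.

A \emph{planar block} has \(\X=\C\) and
\[
\bF_\mu(y)=w_\mu|y|^{r_{\mu+1}-1}y,\qquad\mu=-1,\ldots,m,
\]
where \(w_0,\ldots,w_{m-1}>0\), \(\re w_{-1}>0\), and \(\re w_m>0\).

The \emph{coupled block} has \(\X=\C^2\), with points \(\by=(u,v)\), and a small parameter \(\sigma>0\). It is given by \(\bF_{-1}(\by)=(1+\ii\sigma^2)\by\) and, for \(0\leq\mu\leq m\), by \(\bF_\mu=\nabla U_\mu\), where
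\begin{equation}
\label{eq:coupled}
U_\mu(\by):=\frac{\|\by\|^{1+r_{\mu+1}}}{1+r_{\mu+1}}+\sigma\|\by\|^{r_{\mu+1}-2}\re(\beta_\mu u^2\bar v)
\end{equation}
and \(\beta_\mu:=e^{\ii\mu}\). On the plane \(u=0\), it reduces to the planar block with \(w_{-1}=1+\ii\sigma^2\) and all other \(w_\mu=1\).

Proposition~\ref{prop:blocks} in Appendix~\ref{sec:auxiliary} verifies that these blocks and their direct sums are AHCs. The maps \(\bF_\mu\) commute with \(\Rot(\theta)\), defined by \(y\mapsto e^{\ii\theta}y\) on a planar block and by \((u,v)\mapsto(e^{\ii\theta}u,e^{2\ii\theta}v)\) on the coupled block.

For \(\bdel\in\R_{\geq0}^{m+1}\), define
\[
\begin{aligned}
T_\mu(s;\bdel)&:=k_\mu\prod_{\nu=\mu+1}^m(s+\delta_\nu),\\
\Psi_l(s,\by;\bdel)&:=\sum_{\mu=-1}^mT_\mu(ls;\bdel)[\bF_\mu(\by)]_l,
\end{aligned}
\]
where \(l\) runs over the one or two complex coordinates. For a planar block, \(\Psi(s,1;\bdel)\) is the polynomial
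\[
P(s;\bdel):=\sum_{\mu=-1}^mw_\mu T_\mu(s;\bdel).
\]
For \(\re s\geq0\), we have
\begin{equation}
\label{eq:dominance}
|T_\mu/T_{-1}|\leq k_\mu\max\{|s|,\min\nolimits_\nu\delta_\nu\}^{-(\mu+1)}
\end{equation}
whenever the maximum is positive. Finally, let \(\mathbf e:=(m+1,m,\ldots,1)\) and consider the path-connected set
\[
\Lambda:=\{a\bg:a\geq0\}\cup\{b\mathbf e:b\geq0\}.
\]

\begin{lemma}
\label{lem:balance}
If a block is GAS with damping \(\bg\), then \(\Psi(\ii\omega,\by;\bdel)\neq\mathbf0\) for all \(\omega\in\R\), \(\|\by\|=1\), and \(\bdel\in\Lambda\). If the block is planar, \(P(\cdot;\bdel)\) is Hurwitz for all \(\bdel\in\Lambda\).
\end{lemma}

\begin{proof}
Given a smooth nonvanishing curve \(\bq_0(t)\), define
\[
\bq_{\mu+1}:=\dot\bq_\mu+\gamma_\mu\bq_\mu+k_\mu\bQ\bF_\mu(\bq_0),\qquad\mu<m.
\]
This is a solution of \eqref{eq:system} as long as the disturbance
\[
\bd=\sum_{\mu=-1}^mT_\mu\Big(\frac{\mathrm d}{\mathrm dt};\bg\Big)\bF_\mu(\bq_0)
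\]
has norm at most one. For \(a>0\), homogeneity and symmetry give
\begin{equation}
\label{eq:circle}
\begin{aligned}
\bq_0(t)&=a^{m+1}\Rot(\omega t/a)\by\\
\Longrightarrow\quad\bd(t)&=\Rot(\omega t/a)\Psi(\ii\omega,\by;a\bg).
\end{aligned}
\end{equation}
If \(\Psi(\ii\omega,\by;a\bg)=\mathbf0\) for some \(a\geq0\), then by continuity its norm is at most one for some \(a>0\). The solution \eqref{eq:circle} does not converge, a contradiction.

Suppose that \(\Psi(\ii\omega,\by;b\mathbf e)=\mathbf0\) with \(b>0\), and take
\[
\bq_0(t)=(bt)^{m+1}\Rot\big((\omega/b)\log t\big)\by.
\]
The \(l\)-th coordinate of \(\bF_\mu(\bq_0)\) is \((bt)^{m-\mu}t^{\ii l\omega/b}[\bF_\mu(\by)]_l\), and
\[
k_\mu\frac{\mathrm d^{m-\mu}}{\mathrm dt^{m-\mu}}\big((bt)^{m-\mu}t^{\ii l\omega/b}\big)=T_\mu(\ii l\omega;b\mathbf e)\,t^{\ii l\omega/b}.
\]
The highest derivatives in \(\bd\) therefore cancel, and \(\bd=O(t)\) as \(t\downarrow0\). Also, \(\bq_\mu=O(t^{m+1-\mu})\). We obtain a solution that leaves the origin, which contradicts Lyapunov stability.

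For a planar block, \(P\) has a fixed degree and leading coefficient, and no imaginary roots for \(\bdel\in\Lambda\). By \eqref{eq:dominance}, it is Hurwitz at \(b\mathbf e\) for large \(b\). It is therefore Hurwitz on all of \(\Lambda\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, item~\ref{item:nec}}

The counterexample is the direct sum of:
\begin{enumerate}
\item[(a)] the planar block with \(w_{-1}=e^{-\ii\pi/3}\) and \(w_m=e^{\ii\pi/3}\);
\item[(b)] for each \(l=2,\ldots,m\), the planar block with \(w_l=2\sigma^{-6}\);
\item[(c)] the coupled block.
\end{enumerate}
Unspecified coefficients equal one, and \(\sigma\) is sufficiently small in terms of \(m\) only. The real dimension is \(2m+4\).

The idea is that a decreasing pair of gaps produces a lightly damped oscillation at large amplitude. Block (c) feeds energy into it through the second harmonic, much as a circulatory force causes flutter \cite{kirillov2013}. The blocks (b) exclude gains for which this harmonic could be resonant.

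\begin{proof}
Suppose that the direct sum is GAS for some gains and some inadmissible \(\bg\). A solution of one block, completed by zeros, solves the direct sum. Hence Lemma~\ref{lem:balance} applies to every block, and to the plane \(u=0\) of (c).

If \(m\) is the only undamped level, block (a) satisfies
\[
\frac{P'(0;a\bg)}{P(0;a\bg)}=e^{-2\pi\ii/3}\,\frac{a^m\gamma_0\cdots\gamma_{m-1}}{k_m}\,(1+o(1))
\]
as \(a\to\infty\). This has negative real part for large \(a\). For a Hurwitz polynomial with roots \(s_i\), however, the quotient is \(-\sum_i1/s_i\), which has positive real part.

We may thus assume that \(g_j>g_{j+1}\) for some \(j\). In what follows, \(a\geq1\) is large in terms of \(\sigma\), \(\bg\), and the gains. The constants in \(O(\cdot)\) depend only on \(m\).

\emph{Step 1: The frequencies are separated.} For \(0\leq j\leq p\), let
\[
h_j:=k_{n_j}\prod_{\nu<n_j,\ \gamma_\nu>0}(a\gamma_\nu)^{-1},
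\]
which is a positive multiple of \(a^{j-1-n_j}\). For \(1\leq j<p\), let
\[
\omega_j:=\sqrt{h_{j+1}/h_{j-1}},\qquad\zeta_j:=h_j/\sqrt{h_{j-1}h_{j+1}}.
\]
Then \(\omega_j\) is nonincreasing in \(a\), and \(\zeta_j\) is a multiple of \(a^{(g_{j+1}-g_j)/2}\).

The polynomial \(T_\mu(s;a\bg)\) is homogeneous of degree \(m-\mu\) in \((s,a)\), and it is divisible by \(s^{p-j+1}\) if \(\mu<n_j\). Hence, as \(a\to\infty\), the coefficient of \(s^{p-j}\) in \(P(s;a\bg)\) is asymptotic to \(w_{n_j}h_j\prod_{\gamma_\nu>0}(a\gamma_\nu)\). Applying \eqref{eq:hurwitz} to block (b) with \(l=n_{j+2}\) gives, for large \(a\),
\begin{equation}
\label{eq:freq}
\frac{\omega_j^2}{\omega_{j+1}^2}=\frac{h_jh_{j+1}}{h_{j-1}h_{j+2}}\geq\sigma^{-6},\qquad1\leq j\leq p-2.
\end{equation}

\emph{Step 2: A degree vanishes.} In block (c), take \(|v|\leq1\) and \(u=\sqrt{1-|v|^2}\). Differentiating \eqref{eq:coupled} gives \(\bF_\mu(u,v)=(uA_\mu(v),B_\mu(v))\), where
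\[
\begin{aligned}
A_\mu&=\chi_\mu+2\sigma\bar\beta_\mu v,\qquad
B_\mu=\chi_\mu v+\sigma\beta_\mu(1-|v|^2),\\
\chi_\mu&=1+\sigma(r_{\mu+1}-2)(1-|v|^2)\re(\bar\beta_\mu v),\quad\mu\geq0,
\end{aligned}
\]
with \(\chi_{-1}:=1+\ii\sigma^2\) and \(\beta_{-1}:=0\). In the \(C^1\) norm on the closed unit disc, \(A_\mu=1+O(\sigma)\) and \(B_\mu=v+O(\sigma)\). Define \(H=(H_1,H_2)\) by
\[
H_1:=\sum_{\mu=-1}^mT_\mu(s;\bdel)A_\mu(v),\quad
H_2:=\sum_{\mu=-1}^mT_\mu(2s;\bdel)B_\mu(v).
\]
By \eqref{eq:dominance}, there is \(s_*\) such that \(H_1\neq0\) whenever \(\re s\geq0\) and \(\max\{|s|,\min_\nu\delta_\nu\}\geq s_*\). Enlarge \(s_*\) so that \(s_*\geq2\omega_j\) for all \(j\) and all \(a\geq1\), and let
\[
\mathcal O:=\{(s,v):\re s>0,\ |s|<s_*,\ |v|<1\}.
\]
For \(\bdel\in\Lambda\), \(H\) has no zeros on the boundary of \(\mathcal O\). For \(|s|=s_*\), this follows from the choice of \(s_*\). For \(|v|=1\), we have \(H_2=vP(2s;\bdel)\neq0\), where \(P\) is the Hurwitz polynomial of the plane \(u=0\). For \(\re s=0\) and \(|v|<1\), it follows from Lemma~\ref{lem:balance}, since \(\Psi=(uH_1,H_2)\). At \(\bdel=s_*\mathbf e\), there are no zeros in \(\mathcal O\) either. The degree of \(H\) on \(\mathcal O\) is therefore zero for all \(\bdel\in\Lambda\). From now on, \(\bdel=a\bg\).

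\emph{Step 3: Three terms dominate.} Let \(i\) be the largest index with \(n_i\leq\mu\). For large \(a\) and \(0<|s|\leq2s_*\),
\[
\frac{T_\mu(s;a\bg)}{T_{-1}(s;a\bg)}=h_is^{-i}\times
\begin{cases}1+e_\mu(s),&\mu=n_i,\\e_\mu(s),&\mu>n_i,\end{cases}
\]
where \(e_\mu\) is holomorphic and \(|e_\mu|\leq\sigma^3\). Indeed, each damped level \(\nu\leq\mu\) contributes a factor \((s+a\gamma_\nu)^{-1}\).

Given \(0<|s|\leq s_*\), choose \(j\) such that \(\log\omega_j\) is closest to \(\log|s|\), and put \(x:=s/\omega_j\). The terms \(h_is^{-i}\) with \(i=j-1,j,j+1\) are in the proportion \(x:\zeta_j:x^{-1}\). The modulus of the quotient of the terms \(i+1\) and \(i-1\) is \(\omega_i^2/|s|^2\). By \eqref{eq:freq}, it is at least \(\sigma^{-3}\) for \(i<j\) and at most \(\sigma^3\) for \(i>j\). Every other term is thus at most \(\sigma^3\) times the largest of the three in modulus. After division by nonvanishing holomorphic functions of \(s\), the components of \(H\) become
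\begin{equation}
\label{eq:three}
\begin{aligned}
\widehat H_1&=xA_{n_{j-1}}+\zeta_jA_{n_j}+x^{-1}A_{n_{j+1}}+E_1,\\
\widehat H_2&=2xB_{n_{j-1}}+\zeta_jB_{n_j}+(2x)^{-1}B_{n_{j+1}}+E_2.
\end{aligned}
\end{equation}
Here \(E_1\) and \(E_2\) are combinations of the \(A_\mu\) and the \(B_\mu\), respectively, with coefficients that are holomorphic in \(x\) and of size \(O(\sigma^3)(|x|+\zeta_j+|x|^{-1})\).

\emph{Step 4: There are no zeros in \(\mathcal O\).} For \(\re x\geq0\), the number \(Z:=|x+\zeta_j+x^{-1}|\) is at least \(\max\{\zeta_j,|x+x^{-1}|\}\). Consequently, \(|x|+\zeta_j+|x|^{-1}\leq2Z+2\). At a zero in \(\mathcal O\), the equation \(\widehat H_1=0\) gives \(Z=O(\sigma)(2Z+2)\), so
\[
\zeta_j=O(\sigma),\qquad x=\pm\ii+O(\sigma).
\]
The equation \(\widehat H_2=0\) then gives \(v=O(\sigma)\). At all points with these three properties, Cauchy's estimates on \(|x\mp\ii|\leq1/2\) show that the derivative of \(\widehat H\) in \((x,v)\) is
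\begin{equation}
\label{eq:jacobian}
\operatorname{diag}(2,\pm3\ii/2)+O(\sigma).
\end{equation}
An invertible complex-linear map has a positive real determinant. Hence every zero of \(H\) in \(\mathcal O\) has a positive Jacobian determinant. By Step~2, there are none.

\emph{Step 5: There is a zero in \(\mathcal O\).} Choose \(j\) with \(g_j>g_{j+1}\), so that \(\zeta_j\leq\sigma^3\) for large \(a\). By \eqref{eq:freq}, \eqref{eq:three} holds with this \(j\) on \(|x\mp\ii|\leq1/2\). Since \(\widehat H(\pm\ii,0)=O(\sigma)\), \eqref{eq:jacobian} and the contraction principle give, for each sign, a zero with \(x=\pm\ii+O(\sigma)\) and \(v=O(\sigma)\).

At these zeros, \(A_\mu=1+O(\sigma^2)\) and \(B_\mu=v+\sigma\beta_\mu+O(\sigma^2)\). Write \(\beta:=\beta_{n_{j-1}}\) and \(\beta':=\beta_{n_{j+1}}\). The second equation is \(4x^2B_{n_{j-1}}+B_{n_{j+1}}=O(\sigma^3)\), so
\[
v=\sigma(\beta'-4\beta)/3+O(\sigma^2).
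\]
The first equation is \(x^2=-A_{n_{j+1}}/A_{n_{j-1}}+O(\sigma^3)\), so
\[
\im x^2=\im A_{n_{j-1}}-\im A_{n_{j+1}}+O(\sigma^3).
\]
Now \(\im A_{-1}=\sigma^2\), and \(\im A_\mu=2\sigma\im(\bar\beta_\mu v)\) for \(\mu\geq0\). Substituting \(v\) gives
\[
\im x^2=O(\sigma^3)+
\begin{cases}
\sigma^2,&j=1,\\
-2\sigma^2\sin(n_{j+1}-n_{j-1}),&j\geq2.
\end{cases}
\]
The numbers \(\sin1,\ldots,\sin m\) are nonzero. Hence \(\im x^2=2\re x\,\im x\) has the same nonzero sign at both zeros. Since \(\im x\) has opposite signs at them, one has \(\re x>0\). This zero lies in \(\mathcal O\), contradicting Step~4.
\end{proof}

\section{Gain growth}
\label{sec:gain}

The constant \(\eps\) in Lemma~\ref{lem:stability} does not depend on \(\bg\). The upper bound in Theorem~\ref{thm:gain} therefore reduces to an estimate of the sum in \eqref{eq:rho}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gain}, item~\ref{item:upper}]
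Take \(C:=2/\eps^2\). Condition (S2) holds by symmetry of \(\bQ\). For (S1), it suffices to prove that \(\rho_\nu\leq\eps^2(\rho_\mu+\delta_\mu)\) for all \(\mu<\nu\) and \(a>0\). Put \(h:=\tk_\mu/R\), so that \(\rho_\nu\leq h\). If \(\delta_\mu\geq h/\eps^2\), the inequality holds. Otherwise, \(\delta_{\mu-i}\leq\kappa h/\eps^2\) and \(\tk_{\mu-i}\geq R^{i+1}h\), so \eqref{eq:rho} gives
\[
\frac{h}{\rho_\mu}\leq\sum_{l\geq0}\Big(\frac{\kappa}{\eps^2}\Big)^lR^{-(l+1)(l+2)/2}.
\]
Every integer \(l\) satisfies \((l+1)(l+2)/2\geq3l\). Therefore,
\[
\frac{h}{\rho_\mu}\leq\frac1R+\sum_{l\geq1}\Big(\frac{\kappa}{\eps^2R^3}\Big)^l\leq\frac{\eps^2}{2}+\frac{\eps^4}{7}\leq\eps^2.
\]
Lemma~\ref{lem:stability} completes the proof.
\end{IEEEproof}

For the lower bound, we choose the dampings so that the last two levels form a nearly conservative oscillator, whose losses the disturbance can replace. All quantities in \eqref{eq:c} are now evaluated at \(a=1\), and
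\[
\Omega:=\sqrt{k_m/c_{m-1}}.
\]

\begin{lemma}
\label{lem:trap}
Fix a consensus chain with \(m\geq2\), and fix \(k_m>0\). There is \(\eps\in(0,1/2)\) such that \eqref{eq:system} has a solution bounded away from the origin whenever:
\begin{enumerate}
\item the levels \(0,\ldots,m-2\) are \(\eps\)-separated;
\item \(\Omega\leq\eps\min\{\tk_m,\lambda_0,\ldots,\lambda_{m-2}\}\) and \(\gamma_{m-1},\gamma_m\leq\eps\Omega\);
\item the graph is complete, or \(\alpha_\mu\leq\eps\) for all \(\mu\leq m-2\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(\bxi:=\bx_{m-1}\) and \(\bv:=\bq_m/(\Omega c_{m-1})\). In the time \(\tau=\Omega t\),
\begin{equation}
\label{eq:oscillator}
\begin{aligned}
\bxi'&=\bv-(\Omega/\tk_m)\nabla U_{m-1}(\by)-(\gamma_{m-1}/\Omega)\bxi,\\
\bv'&\in-\mathcal S(\by)+\bd/k_m-(\gamma_m/\Omega)\bv.
\end{aligned}
\end{equation}
The map \(\mathcal S\) is the subdifferential of the norm \(\varphi(\by):=\|\mathbf D^\top\by\|_1\) on \(\X\). Define the energy \(E:=\|\bv\|^2/2+\varphi(\bxi)\) and use the feedback
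\[
\bd:=(1-E)\bv/\sqrt N.
\]
It belongs to \(\mathcal D\) as long as \(|E-1|\leq1/2\).

Suppose that the lemma fails along a sequence with \(\eps\to0\) and \(\alpha_\mu\to\bar\alpha_\mu\), and define \(\bG_\mu\) by \eqref{eq:G}. Choose \(\by^\circ\) with \(\varphi(\bG_{m-1}(\by^\circ))=1\). Start a closed-loop solution at \(\bv=\mathbf0\) and \(\bx_\mu=\bG_\mu(\by^\circ)\) for \(\mu<m\). Let
\[
b:=1+\max\{\|\bG_\mu(\by)\|:\mu<m,\ \varphi(\bG_{m-1}(\by))\leq2\}.
\]
The region where \(|E-1|<1/2\) and \(\|\bx_\mu\|<b\) for \(\mu\leq m-2\) is bounded and bounded away from the origin. By assumption, the solution leaves it. Shift the first exit time to zero, and extend the solution to the past by its initial value.

Proposition~\ref{prop:tracking} applies with \(M=m-1\), and gives \(\bx_\mu=\bG_\mu(\by)+o(1)\) for \(\mu<m\). Hence \(\|\bx_\mu\|\leq b-1+o(1)\), and the exit occurs with \(|E-1|=1/2\). The right-hand side of \eqref{eq:oscillator} is uniformly bounded, so the exit takes at least some fixed time \(\tau_0>0\). On \([-\tau_0,0]\), a subsequence converges to a solution of
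\[
\bxi'=\bv,\qquad
\bv'\in-\mathcal S(\bG_{m-1}^{-1}(\bxi))+\frac{(1-E)\bv}{k_m\sqrt N}.
\]

We have \(\mathcal S(\bG_{m-1}^{-1}(\bxi))=\mathcal S(\bxi)\). If \(\bar\alpha_\mu=0\) for all \(\mu\leq m-2\), this holds because \(\bG_{m-1}\) is the identity. On a complete graph, \([\nabla U_\mu(\by)]_i=\sum_l\lceil y_i-y_l\rfloor^{r_{\mu+1}}\). Hence \(\bG_{m-1}\) preserves all equalities and strict inequalities between coordinates, and these determine \(\mathcal S\).

The chain rule for the convex function \(\varphi\) now gives \(E'=(1-E)\|\bv\|^2/(k_m\sqrt N)\) almost everywhere. Thus \(|E-1|\) is nonincreasing. It is at most \(1/2\) and equals \(1/2\) at \(\tau=0\), so it is constant. It follows that \(\bv\equiv\mathbf0\) and \(\mathbf0\in\mathcal S(\bxi)\). Then \(\bxi=\mathbf0\) and \(E=0\), a contradiction.
\end{proof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gain}, item~\ref{item:lower}]
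Take \(\eps\) from Lemma~\ref{lem:trap}. For \eqref{eq:lower1}, let \(K:=\max\{1,k_0,\ldots,k_m\}\) and choose
\[
\gamma_0=\cdots=\gamma_{m-2}=\gamma:=C_1K^2,\qquad\gamma_{m-1}=\gamma_m=\eps\Omega,
\]
with \(C_1\geq1\). By \eqref{eq:c}, \(\gamma^\mu\leq c_\mu\leq(2\gamma)^\mu\) for \(\mu<m\). Hence, for \(\mu\leq m-2\),
\[
\alpha_\mu\leq\frac1{C_1},\quad\lambda_\mu\geq\gamma,\quad
\Omega\leq\frac{\sqrt{k_m/C_1}}{K},\quad\tk_m\geq\frac{k_m}{K}.
\]
If \(C_1\) is large in terms of \(\eps\) and \(k_m\), Lemma~\ref{lem:trap} applies. This damping vector is therefore not in \(\mathcal K_\kappa\), so
\[
\kappa<\frac{\gamma}{\eps\Omega}\leq\frac{\gamma(2\gamma)^{(m-1)/2}}{\eps\sqrt{k_m}}=C_2K^{m+1},
\]
where \(C_2\) depends only on \(m\), \(\eps\), and \(k_m\). Since \(K\leq\max\{1,1/k_m\}\max_\mu k_\mu\), this proves \eqref{eq:lower1}.

For \eqref{eq:lower2}, let the graph be complete and let \(R\geq4/\eps\). Set \(\gamma_\mu:=\eps^2\tk_m\) for \(\mu\neq m-2\), and choose \(\gamma_{m-2}\) such that
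\[
c_{m-1}=k_{m-2}+\gamma_{m-2}c_{m-2}=R_{m-1}k_{m-2}/\eps^2.
\]
Then \(\Omega=\eps\tk_m\), \(\gamma_{m-1}=\gamma_m=\eps\Omega\), and \(\alpha_{m-2}=\eps^2/R_{m-1}\leq\eps\). Induction in \eqref{eq:c} gives \(k_{\mu-1}\leq c_\mu\leq2k_{\mu-1}\) for \(\mu\leq m-2\). Thus \(\lambda_\mu\geq\tk_\mu/2\geq\tk_m\) for \(\mu\leq m-2\), and \(\lambda_\nu/\lambda_\mu\leq4/R\leq\eps\) for \(\mu<\nu\leq m-3\). Lemma~\ref{lem:trap} applies again. Moreover,
\[
\eps^2\tk_m\leq\tk_{m-2}/2\leq\gamma_{m-2}\leq R_{m-1}\tk_{m-2}/\eps^2.
\]
As \(\bg\notin\mathcal K_\kappa\), we obtain
\[
\kappa<\gamma_{m-2}/(\eps^2\tk_m)\leq\eps^{-4}R_{m-2}R_{m-1}^2.
\]
A sufficiently small \(c\) gives both conclusions.
\end{IEEEproof}

\section{Numerical example}

The following oscillation can be checked by hand. Take \(m=2\) and the planar block with all \(w_\mu=1\), which is the error system of \eqref{eq:controller} with leakage added. Use the gains \((5.77,8.32,2)\), proposed in \cite{ahc} for a formation with four followers, and let
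\[
\bdel=(194.23,\ 0.002,\ 0.002).
\]
Then,
\[
P(s;\bdel)=(s+200)(s+0.002)^2+8.32(s+0.002)+2,
\]
and \(P(0.1\ii;\bdel)=0.0174+0.9110004\,\ii\). By \eqref{eq:circle}, for every \(a>0\), the chain with damping \(\bg=\bdel/a\) has the periodic solution
\[
\bq_0(t)=a^3e^{\ii t/(10a)}.
\]
It is driven by a disturbance of norm below \(0.92\), although \(k_2=2\). Weaker damping enlarges this oscillation without removing it. The damping ratio here is about \(10^5\). A large ratio is to be expected from \eqref{eq:cube}, since the tolerated ratio grows with the cube of the gain separation.

\section{Conclusions}

The proportional damping in the stability theorem for AHCs can be replaced by any admissible damping vector, and by no other. For symmetric \(\bQ\), a gain separation that grows like the cube root of the damping ratio suffices, and the exponent is optimal for \(m\geq2\) at a fixed terminal gain. REDCHO can therefore be made globally convergent for arbitrary positive dampings, but for \(m\geq2\) its gains cannot be chosen independently of them.

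Two limitations remain. The thresholds \(R_*\) and \(C\) come from a compactness argument, so they are not numerical tuning rules. Also, Theorem~\ref{thm:main} characterizes the dampings that work for the whole class. A particular chain may tolerate some inadmissible patterns, and we have not determined the exact list for the consensus chain.

\appendix

\subsection{Auxiliary results}
\label{sec:auxiliary}

Given \(\bar\alpha_\mu\in[0,1]\), define
\begin{equation}
\label{eq:G}
\bG_0:=\bQ^{-1},\qquad\bG_{\mu+1}:=\bar\alpha_\mu\nabla U_\mu+(1-\bar\alpha_\mu)\bG_\mu.
\end{equation}
Each \(\bG_\mu\) is a convex combination of continuous, strictly monotone, coercive maps that fix the origin. By Section~\ref{subsec:tools}, it is a homeomorphism.

\begin{proposition}
\label{prop:tracking}
Fix an AHC and \(1\leq M\leq m\). Consider a sequence of parameters for which the levels \(0,\ldots,M-1\) are \(\eps\)-separated, \(\eps\to0\), and \(\alpha_\mu\to\bar\alpha_\mu\). Let \(\by\) and the locally absolutely continuous \(\bx_0,\ldots,\bx_M\) be corresponding uniformly bounded functions on \((-\infty,0]\). Suppose that \(\by=\bQ\bx_0+o(1)\) and, for all \(\mu<M\),
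\[
\begin{aligned}
\dot\bx_\mu&=\lambda_\mu\big(\bx_{\mu+1}-\alpha_\mu\nabla U_\mu(\by)-(1-\alpha_\mu)\bx_\mu+o(1)\big),\\
\dot\bx_M&=\lambda_\mu\,o(1),
\end{aligned}
\]
where \(o(1)\) is uniform in time. Then, \(\bx_\mu=\bG_\mu(\by)+o(1)\) for \(\mu=0,\ldots,M\).
\end{proposition}

\begin{proof}
Call a level \(\nu\leq M\) \emph{active} if \(\nu=M\) or \(\bar\alpha_\nu>0\). For \(\mu<M\), let \(\mu^+\) be the first active level after \(\mu\). Boundedness, (S1), and the hypothesis on \(\bx_M\) give
\begin{equation}
\label{eq:slow}
\dot\bx_{\mu^+}=\lambda_\mu\,o(1).
\end{equation}

\emph{Claim 1: \(\bx_{\mu+1}=\bx_{\mu^+}+o(1)\), and \(\bx_\mu=\bx_{\mu^+}+o(1)\) if \(\mu\) is not active.} We use downward induction. The first assertion is trivial if \(\mu+1\) is active. Otherwise, it is the second assertion for \(\mu+1\). If \(\mu\) is not active, the first assertion and \eqref{eq:slow} show that \(\mathbf r:=\bx_\mu-\bx_{\mu^+}\) satisfies \(\dot{\mathbf r}=-\lambda_\mu(\mathbf r+o(1))\). Since \(\mathbf r\) is bounded on \((-\infty,0]\), \(\mathbf r=o(1)\).

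\emph{Claim 2: Let \(\mu<M\) be active and let \(\by^*\in\X\). Every bounded solution on \((-\infty,0]\) of}
\begin{equation}
\label{eq:layer}
\bxi'=\bG_{\mu+1}(\by^*)-\bG_{\mu+1}(\mathbf u),\qquad\bxi=\bG_\mu(\mathbf u),
\end{equation}
\emph{has \(\mathbf u\equiv\by^*\).} We distinguish three cases.

(i) Suppose that \(\bQ\) is symmetric or that \(\bar\alpha_\nu=1\) for some \(\nu<\mu\). Then \(\bG_\mu=\nabla W\). The Fenchel--Young gap \(V:=W(\by^*)+W^*(\bxi)-\bxi^\top\by^*\) satisfies
\[
V'=-(\mathbf u-\by^*)^\top\big(\bG_{\mu+1}(\mathbf u)-\bG_{\mu+1}(\by^*)\big).
\]

In the other two cases, let \(\mathbf h:=\nabla U_\mu(\mathbf u)-\nabla U_\mu(\by^*)\) and
\[
V:=U_\mu(\mathbf u)-U_\mu(\by^*)-\nabla U_\mu(\by^*)^\top(\mathbf u-\by^*).
\]

(ii) If \(\mu=0\), then \(\mathbf u=\bQ\bxi\) and
\[
V'=-\bar\alpha_0\mathbf h^\top\bQ\mathbf h-(1-\bar\alpha_0)\mathbf h^\top(\mathbf u-\by^*).
\]

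(iii) Otherwise, (S2) forces \(\bar\alpha_\mu=1\), so \(\bxi'=-\mathbf h\). Also, \(\bQ^{-1}\) has a positive weight in \(\bG_\mu\), which is thus strongly monotone with some constant \(b>0\). Hence \(\mathbf u\) is Lipschitz, and almost everywhere
\[
V'=-\bxi'^\top\mathbf u'\leq-b\|\mathbf u'\|^2.
\]

In all cases, \(V\) is nonnegative, bounded, and nonincreasing, and it vanishes only at \(\mathbf u=\by^*\). In particular, \(V'\) is integrable. In cases (i) and (ii), strict monotonicity then gives times \(\tau_l\to-\infty\) with \(\mathbf u(\tau_l)\to\by^*\). In case (iii), the oscillation of \(\mathbf u\) on \([-l-1,-l]\) tends to zero, and so do those of \(\bxi\) and \(\mathbf h\). Integrating \(\bxi'=-\mathbf h\) over this interval gives \(\mathbf h(-l)\to\mathbf0\), so \(\mathbf u(-l)\to\by^*\). Thus \(V\) tends to zero along a sequence of times tending to \(-\infty\). Being nonincreasing, it vanishes identically.

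We now prove the proposition by upward induction. The case \(\mu=0\) is a hypothesis. Assume that \(\bx_\mu=\bG_\mu(\by)+o(1)\) with \(\mu<M\). If \(\mu\) is not active, then \(\bG_{\mu+1}=\bG_\mu\), and Claim~1 gives the assertion for \(\mu+1\).

If \(\mu\) is active, suppose that \(\|\bx_{\mu+1}-\bG_{\mu+1}(\by)\|\) is bounded away from zero at times \(t_*\), along a subsequence. In the time \(\tau=\lambda_\mu(t-t_*)\leq0\), the functions \(\bx_\mu\) are uniformly Lipschitz. Along a further subsequence, they converge locally uniformly to some \(\bxi\), and \(\by\) converges to \(\mathbf u:=\bG_\mu^{-1}(\bxi)\). By Claim~1 and \eqref{eq:slow}, we may also assume that \(\bx_{\mu+1}\) converges to a constant, which we write as \(\bG_{\mu+1}(\by^*)\). The limit solves \eqref{eq:layer}, so \(\mathbf u(0)=\by^*\) by Claim~2. This contradicts the choice of \(t_*\).
\end{proof}

\begin{proposition}
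\label{prop:blocks}
Planar blocks are AHCs, and so is the coupled block for sufficiently small \(\sigma\). The same holds for their finite direct sums, with \(\mathcal D\) the unit ball.
\end{proposition}

\begin{proof}
In each block, \(\bQ\) is multiplication by a complex number with positive real part. For \(r\in(0,1)\), the Hessian of \(\|\by\|^{1+r}/(1+r)\) is at least \(r\mathbf I\) on the unit sphere. Hence, for \(\mu<m\) and small \(\sigma\), each \(U_\mu\) is positive definite and \(C^1\), with a positive definite Hessian away from the origin. It is therefore strictly convex. By the inverse function theorem, \(\nabla U_\mu^*=(\nabla U_\mu)^{-1}\) is smooth away from the origin. It is homogeneous of degree \(1/r_{\mu+1}>1\), so it is \(C^1\) everywhere.

The choice of \(\mathcal S(\mathbf0)\) makes \(\mathcal S\) upper semicontinuous. A planar block has \(c_{\mathcal S}=\re w_m\). For the coupled block, Euler's identity gives \(\by^\top\mathcal S(\by)=U_m(\by)\geq(1-\sigma)\|\by\|\).

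In a direct sum, the potentials add, and so do their conjugates. The map \(\mathcal S\) is the Cartesian product of the maps of the blocks, and it is coercive with the smallest of their constants.
\end{proof}

\subsection{Proof of the application corollaries}
\label{sec:corollaries}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:redcho}]
The first statement follows from Theorem~\ref{thm:gain}, item~\ref{item:upper}. For the second, take \(\kappa\) so large that \eqref{eq:lower1} fails. This gives a positive \(\bg\) and a nonconvergent solution \(\bq\) of the consensus chain. For every \(a>0\), the functions \(a^{m+1-\mu}\bq_\mu(t/a)\) solve the chain with damping \(\bg/a\). We may therefore assume that \(\bg\) is as small as desired.

Let \(\bd(t)\in\mathcal D\) be the disturbance of this solution. Choose \(\mathbf z(t)\in\mathbf1^\perp\) by solving the linear differential equation \(\mathbf z_{m+1}=L\bd\). This signal is allowed, and \(\boldsymbol\eta_\mu:=\mathbf z_\mu-L\bq_\mu\) solves \eqref{eq:redcho}. Its error \eqref{eq:redcho:error} is \(\bq\), which does not tend to zero.
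\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:formation}]
In the first case, \(\bq_0=e^{-\ii\varpi t}(\mathbf p-\mathbf p_{\mathrm{ref}})\) and \(\dot{\mathbf p}=e^{\ii\varpi t}\mathbf u\). Set \(\bq_\mu:=\hat{\mathbf p}_\mu\) for \(\mu\geq1\), and \(\gamma_0:=\ii\varpi\). In the second case, set \(\bq_0:=\mathbf p-\mathbf p_{\mathrm{ref}}\), \(\bq_1:=\hat{\mathbf p}_1-\gamma\mathbf p_{\mathrm{ref}}\), \(\bq_\mu:=\hat{\mathbf p}_\mu\) for \(\mu\geq2\), and \(\gamma_0:=\gamma\). In both cases, the closed loop is the planar block with all \(w_\mu=1\), \(\bd=\mathbf0\), and \(\bg=(\gamma_0,0,\ldots,0)\). The identity \eqref{eq:circle} remains valid for complex \(\gamma_0\), and
\[
P(s;a\bg)=P(s;\mathbf0)+a\gamma_0s^m.
\]
Lemma~\ref{lem:balance}, applied to the nominal system, shows that \(P(\cdot;\mathbf0)\) is Hurwitz. As \(a\to\infty\), \(P(a^{-1/m}z;a\bg)\) converges locally uniformly to \(\gamma_0z^m+k_m\). This limit has a root with positive real part if \(m\geq3\), and also if \(m=2\) and \(\gamma_0\) is imaginary. By Rouch\'e's theorem, so does \(P(\cdot;a\bg)\) for large \(a\). Hence \(P(\ii\omega;a\bg)=0\) for some \(a>0\) and \(\omega\in\R\), and \eqref{eq:circle} gives a solution with \(\bd=\mathbf0\) and \(\|\bq_0\|\equiv a^{m+1}\).
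\end{IEEEproof}

\end{document}
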